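\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\def\bC{\mathbb C}
\def\bR{\mathbb R}
\def\bK{\mathbb K}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cE{\mathcal E}
\def\cW{\mathcal W}
\def\y{\mathbf y}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Asymptotically Haar eigenvectors for sample covariance matrices from tensor vectors}
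\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be the unweighted sample covariance matrix of $m$ independent $k$-fold tensor products of $n$-dimensional random vectors, where $n\to\infty$ and $m/n^k\to c\in(0,\infty)$. We show that eigenvectors of $M$ can be coupled with a uniformly distributed unit vector so that their Euclidean distance tends to zero. For fixed $k$, this holds for every eigenvector, and every approximate eigenvector, with eigenvalue in the Mar\v{c}enko--Pastur interval. Here the base vectors have i.i.d.\ centered entries with all moments finite, either real or complex with $\bE[\xi^2]=0$. For $k$ growing at an arbitrary rate and base vectors uniform on the complex sphere, it holds for an eigenvector chosen uniformly among those of the $\min(m,n^k)$ largest eigenvalues. Consequently, although $M$ is a sum of product states, these eigenvectors have the limiting entanglement spectrum of a Haar state across all bipartitions. Both results come from a necessary and sufficient criterion for a general class of matrices with independent columns, which we prove by an entropy method.
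\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bK$ be $\bR$ or $\bC$, and let $\y\in\bK^n$ be a random vector with $\bE[\y\y^*]=I/n$. Given i.i.d.\ copies $\y_\alpha^{(l)}$ of $\y$, for $1\le\alpha\le m$ and $1\le l\le k$, we put $N=n^k$ and
\begin{align}\label{eq:model}
 u_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)}\in\bK^N,
 \qquad M=\sum_{\alpha=1}^m u_\alpha u_\alpha^*.
\end{align}
For $k=1$ this is the classical sample covariance matrix. In quantum information theory, $M/\Tr M$ is a random separable state of $k$ subsystems of dimension $n$.

The eigenvalues of $M$ have been studied extensively when $m/N\to c$. Ambainis, Harrow and Hastings \cite{AHH} treated fixed $k$ with Gaussian or spherical base vectors. They showed that the empirical spectral distribution (ESD) tends to the Mar\v{c}enko--Pastur law $\mu$, whose Stieltjes transform $s=s(z)$ solves
\begin{align}\label{eq:MP}
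 z=-\frac1s+\frac c{1+s}.
\end{align}
The continuous part of $\mu$ is supported on $I_c=[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt c)^2$, and they also proved that the largest eigenvalue tends to $\lambda_+$. Lytova \cite{Lytova} obtained the limiting ESD for $k=o(n)$. Collins, Yao and Yuan \cite{CYY} computed the limiting moments for $k=O(n)$. Yuan removed the restriction on $k$, first for entries of unit modulus \cite{Yuan24} and then for general entries under a mixed moment condition \cite{Yuan26}.

Whenever the limit is $\mu$, the ESD retains no trace of the tensor structure. One might expect to find that structure in the eigenvectors instead. The matrix $M$ is a sum of unentangled states. It is built from only $mkn$ random numbers, and for $k\ge2$ its law is far from unitarily invariant. We prove that, up to a vanishing error in norm, an eigenvector nevertheless has the law of a uniform point on the sphere of $\bK^N$.

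For $k=1$, the question of the sense in which the eigenvectors are Haar distributed goes back to Silverstein; see \cite{Silverstein} and \cite[Chapter 10]{BS}. For matrices with independent entries, finitely many projections of eigenvectors are known to be asymptotically Gaussian \cite{KY,TV,BY,BKYY}. Quadratic forms in eigenvectors are controlled at the optimal rate for Wigner matrices \cite{CES}, and for permutation invariant ensembles with optimally delocalized eigenvectors \cite{HK}. For dependent entries, Fan, Ma, Paquette and Wang \cite{FMPW} proved local laws and delocalization. They assume that quadratic forms in the columns concentrate at the Gaussian rate, which fails in \eqref{eq:model} for $k\ge2$, as matrices of the form $B\otimes I$ show. These results concern particular observables. A coupling in norm controls all Lipschitz observables at once, including nonlinear ones such as the entanglement spectrum. To our knowledge, such a coupling is new even for $k=1$ with non-Gaussian entries.

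We work in the following limit.

\begin{assumption}\label{A:ratio}
$n\to\infty$, $k=k(n)\ge1$, and $m/n^k\to c\in(0,\infty)$.
\end{assumption}

We consider two kinds of base vectors.

\begin{assumption}\label{A:iid}
$\y=n^{-1/2}(\xi_1,\ldots,\xi_n)$, where the $\xi_i$ are i.i.d., centered and of unit variance. Their law does not depend on $n$ and has all moments finite. If $\bK=\bC$, then $\bE[\xi_1^2]=0$.
\end{assumption}

\begin{assumption}\label{A:sphere}
$\bK=\bC$, and $\y$ is uniformly distributed on the unit sphere of $\bC^n$.
\end{assumption}

Throughout, $h$ is uniformly distributed on the unit sphere of $\bK^N$, and $W_2$ is the quadratic Wasserstein distance for the Euclidean norm.

\begin{definition}
Let $\psi\in\bK^N$ be a random unit vector, which may depend on the sample and on further randomness in any way. We call $\psi$ an \emph{approximate eigenvector} if $\|(M-\lambda)\psi\|\to0$ in probability for some random $\lambda\in I_c$. We call $\psi$ \emph{asymptotically Haar} if $W_2(\psi,h)\to0$, that is, if $\psi$ and $h$ can be coupled so that $\bE\|\psi-h\|^2\to0$.
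\end{definition}

Our first main result concerns a fixed number of factors.

\begin{maintheorem}\label{Thm:fixed}
Let Assumptions \ref{A:ratio} and \ref{A:iid} hold with $k$ fixed. Then every approximate eigenvector of $M$ is asymptotically Haar.
\end{maintheorem}

The vector may be selected after seeing $M$. Theorem \ref{Thm:fixed} therefore controls all eigenvectors with eigenvalue within $o(1)$ of $I_c$ simultaneously; see Corollary \ref{cor:lip}. Our second main result allows $k$ to grow at any rate, as in \cite{Yuan24,Yuan26}.

\begin{maintheorem}\label{Thm:large}
Let Assumptions \ref{A:ratio} and \ref{A:sphere} hold. Let $\psi_1,\ldots,\psi_N$ be orthonormal eigenvectors for the eigenvalues $\lambda_1\ge\cdots\ge\lambda_N$ of $M$, and let $j$ be an independent uniform element of $\{1,\ldots,\min(m,N)\}$. Then $\psi_j$ is asymptotically Haar.
\end{maintheorem}

Both theorems follow from a criterion that does not involve tensors. We write $\tr=N^{-1}\Tr$ and $\la a,b\ra=a^*b$.

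\begin{assumption}\label{A:general}
$M=\sum_{\alpha=1}^m u_\alpha u_\alpha^*$, where $N\to\infty$, $m/N\to c\in(0,\infty)$, and the $u_\alpha$ are i.i.d.\ copies of a vector $u\in\bK^N$ with law $\pi$. The following hold, with convergence in probability.
\begin{enumerate}[(a)]
\item $\bE[uu^*]=I/N$, and $u^*Bu-\tr B\to0$ for all deterministic sequences with $\|B\|\le1$. If $\bK=\bC$, then also $\bE[uu^T]=0$ and $u^TBu\to0$.
\item There is a constant $C_0$ such that $\bP(\|M\|\le C_0)\to1$.
\item $a^*(M-z)^{-1}a\to s(z)$ for $\im z>0$ and all deterministic sequences of unit vectors $a\in\bK^N$.
\end{enumerate}
\end{assumption}

For a unit vector $\psi$ and $K>0$, we set
\begin{align*}
 \eps_K(\psi)=\int\big(N|\la w,\psi\ra|^2-K\big)_+\,\pi(dw)\in[0,1].
\end{align*}

\begin{maintheorem}\label{Thm:general}
Under Assumption \ref{A:general}, an approximate eigenvector $\psi$ is asymptotically Haar if and only if
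\begin{align}\label{eq:UI}
 \lim_{K\to\infty}\limsup_{N\to\infty}\bE[\eps_K(\psi)]=0.
\end{align}
\end{maintheorem}

Condition \eqref{eq:UI} is the uniform integrability of a single scalar, the squared overlap of $\psi$ with a new sample. For fixed $k$ it holds for all unit vectors. For $k\to\infty$ it fails for product vectors, and we must prove it for eigenvectors.

\begin{remark}
Some restriction on $\lambda$ is necessary: for $c<1$, the kernel of $M$ meets every fixed subspace of dimension $m+1$ nontrivially. We obtain no rate of convergence. We do not treat weighted sums or bounded $n$, and Theorem \ref{Thm:large} allows $o(N)$ exceptional eigenvectors.
\end{remark}

To prove Theorem \ref{Thm:general}, we add to $\psi$ a small Gaussian vector whose spectral measure is concentrated near $\lambda$. The sum $\phi$ nearly solves the eigenvalue equation, so it carries information about the sample. We bound this information from below by revealing the columns in random order. The bound matches the largest value that the noise permits, because $\mu$ is an equilibrium measure. Hence $\phi$ has nearly maximal entropy, and Talagrand's transport inequality \cite{Talagrand} gives the coupling.

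The use of entropy and of a Gaussian perturbation to study approximate eigenvectors is due to Backhausz and Szegedy \cite{BSz}, who identified the local law of their entries on random regular graphs. The exact matching is related to the sum rules for spectral measures in \cite{GNR}. We also use Marton's coupling \cite{Marton}. Section \ref{sec:clt} is close in spirit to Eldan's work on gradients of low complexity \cite{Eldan}.

The paper is organized as follows. Section \ref{sec:resample} develops a resampling argument. Section \ref{sec:clt} proves a central limit theorem for the overlap with a new sample. Section \ref{sec:entropy} contains the entropy calculation and proves Theorem \ref{Thm:general}. Theorems \ref{Thm:fixed} and \ref{Thm:large} are proved in Sections \ref{sec:fixed} and \ref{sec:large}. Section \ref{sec:app} gives applications to entanglement and thermalization.

We write $U=(u_1,\ldots,u_m)$ and $[m]=\{1,\ldots,m\}$. A subscript $S\subset[m]$ restricts a matrix to the columns in $S$, or a vector to the coordinates in $S$. Relative entropy and mutual information are denoted by $\KL$ and $I(\cdot\,;\cdot)$. The symbol $O_P(A)$ means $A$ times a tight sequence, and $o_P(1)$ tends to zero in probability. We let $d\in\{N,2N\}$ be the real dimension of $\bK^N$, and $g\in\bK^N=\bR^d$ an independent centered Gaussian vector with covariance $I/d$.

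\section{Resampling}\label{sec:resample}

In this section, we show that an approximate eigenvector cannot be predicted from $o(N)$ units of information about the sample.

\subsection{A coupling}

The first lemma uses only that the columns are i.i.d., that $\bE[uu^*]=I/N$, and that $m=O(N)$.

\begin{lemma}\label{lem:coupling}
Let $\psi$ be a random unit vector. Let $D$ be a random element with $I(D;U)\le H$, let $S\subset[m]$ be a function of $D$, and put $\Theta=(D,U_S)$. On an enlarged probability space there are a copy $U'$ of $U$, independent of $\Theta$, and a random set $T\subset[m]\setminus S$, such that $u'_\alpha=u_\alpha$ for $\alpha\notin S\cup T$. Moreover, $x=U^*\psi$ and $x'=U'^*\psi$ satisfy
\begin{align}
 \|x_T\|^2&\le\sum_{\alpha\notin S}|x_\alpha|^2\one_{\{N|x_\alpha|^2>L\}}+O_P\big(\|x\|\sqrt{LH/N}\big),\label{eq:old}\\
 \|x'_{S\cup T}\|^2&=O_P\big(|S|/N+K\sqrt{H/N}+\eps_K(\psi)\big)\label{eq:new}
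\end{align}
for all deterministic sequences $K,L>0$.
\end{lemma}

\begin{proof}
For $\alpha\notin S$, let $q_\alpha$ be the density, with respect to $\pi$, of the conditional law of $u_\alpha$ given $\mathcal F_\alpha=\sigma(\Theta,u_1,\ldots,u_{\alpha-1})$. The chain rule, with the columns in $S$ revealed first, gives $\bE\sum_{\alpha\notin S}\int q_\alpha\log q_\alpha\,d\pi\le H$. Put
\begin{align*}
 p_\alpha=\big(1-1/q_\alpha(u_\alpha)\big)_+,\qquad
 \delta_\alpha=\bE[p_\alpha\mid\mathcal F_\alpha]=\int(1-q_\alpha)_+\,d\pi .
\end{align*}
For $q\ge1$ we have $(q-1)^2/q\le2(q\log q-q+1)$, and the right side is nonnegative for all $q\ge0$. With sums over $\alpha\notin S$ and $0/0=0$, it follows that
\begin{align}\label{eq:p}
 \bE\sum p_\alpha^2\le2H,\qquad \bE\sum p_\alpha\le\sqrt{2mH},\qquad \bE\sum p_\alpha/\delta_\alpha\le m.
\end{align}

We use new independent randomness for each $\alpha$. If $\alpha\in S$, we draw $u'_\alpha$ from $\pi$. If $\alpha\notin S$, then with probability $p_\alpha$ we put $\alpha$ in $T$ and draw $u'_\alpha$ from $\delta_\alpha^{-1}(1-q_\alpha)_+\pi$. Otherwise we set $u'_\alpha=u_\alpha$. Given $\mathcal F_\alpha$ and the randomness used before step $\alpha$, the law of $u'_\alpha$ for $\alpha\notin S$ is $\min(q_\alpha,1)\pi+(1-q_\alpha)_+\pi=\pi$. Thus $U'$ has law $\pi^{\otimes m}$ and is independent of $\Theta$.

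Now condition on $(U,D,\psi)$. The indices with $N|x_\alpha|^2\le L$ contribute at most $(\sum p_\alpha^2)^{1/2}\sqrt{L/N}\,\|x\|$ to the conditional mean of $\|x_T\|^2$. The conditional mean of $N\|x'_{S\cup T}\|^2$ is at most $|S|+\sum p_\alpha(K+\eps_K(\psi)/\delta_\alpha)$. Markov's inequality and \eqref{eq:p} give \eqref{eq:old} and \eqref{eq:new}.
\end{proof}

We write $M'=U'U'^*$ and $G'=(M'-\lambda-i\eta)^{-1}$ for $\lambda\in\bR$ and $\eta>0$. Then
\begin{align}\label{eq:residual}
 (M'-\lambda)\psi=(M-\lambda)\psi-U_Sx_S-U_Tx_T+U'_{S\cup T}x'_{S\cup T}.
\end{align}
Since $\|G't\|^2=\|G'^*t\|^2=\eta^{-1}\im\la t,G't\ra$, every vector $t$ satisfies
\begin{align}\label{eq:test}
 |\la t,\psi\ra|^2\le\eta^{-1}\im\la t,G't\ra\,\big(\eta+\|(M'-\lambda)\psi\|\big)^2.
\end{align}

\subsection{Consequences for approximate eigenvectors}

From here until the proof of Theorem \ref{Thm:general}, Assumption \ref{A:general} holds and $\psi$ is an approximate eigenvector satisfying \eqref{eq:UI}. After rounding, $\lambda$ takes at most $N$ values in $I_c$. Let $\cE=\{\|M\|\le C_0\}$.

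Conditions (a) and (c) concern arbitrary sequences, so they hold uniformly in $B$ and $a$. They may therefore be applied to random $B$ independent of $u$, and to random $a$ independent of $M$. Averaging (c) over a basis shows that the ESD tends to $\mu$. For fixed $\eta$, the resolvent is Lipschitz in $\lambda$. Hence, if $\lambda$ and $t$ are functions of $\Theta$ and $\|t\|=O_P(1)$, then
\begin{align}\label{eq:iso}
 \la t,G't\ra=s(\lambda+i\eta)\|t\|^2+o_P(1).
\end{align}
The law $\mu$ has no atom in $I_c$, and $\int(x-\lambda)^{-2}\mu(dx)=\infty$ for every $\lambda\in I_c$, including the endpoints. By Dini's theorem,
\begin{align}\label{eq:dini}
 \eta\im s(\lambda+i\eta)\to0,\qquad \frac{\eta}{\im s(\lambda+i\eta)}\to0
 \qquad\text{as }\eta\downarrow0,\text{ uniformly on }I_c.
\end{align}

\begin{lemma}\label{lem:flat}
Let $x=U^*\psi$. Then
\begin{align}\label{eq:flat}
 \lim_{L\to\infty}\limsup_{N\to\infty}\bE\Big[\one_\cE\sum_\alpha|x_\alpha|^2\one_{\{N|x_\alpha|^2>L\}}\Big]=0.
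\end{align}
\end{lemma}

\begin{proof}
Denote the expectation by $f_N(L)$. It is non-increasing in $L$ and at most $C_0$. Suppose that \eqref{eq:flat} fails. Along a subsequence, $f_N(L)$ then converges for each integer $L$, and the limits decrease to some $a>0$. Choose $L_N\to\infty$ so slowly that $f_N(L_N)\to a$. Then also $f_N(L)\to a$ whenever $L\to\infty$ with $L\le L_N$.

Let $S=\{\alpha:N|x_\alpha|^2>L_N\}$ on $\cE$, and $S=\varnothing$ otherwise. Then $|S|\le C_0N/L_N$. Approximate $x_S$ by a point $\tilde x$ of a $1/L_N$-net of the ball of radius $\sqrt{C_0}$ in $\bK^S$. The net needs at most $(CL_N)^{2|S|}$ points, so $D=(\lambda,S,\tilde x)$ takes at most $e^H$ values with $H=o(N)$.

Apply Lemma \ref{lem:coupling} with $K=L\to\infty$, chosen so that $L\le L_N$ and $L^2H/N\to0$. On $\cE$, the sum in \eqref{eq:old} has expectation $f_N(L)-f_N(L_N)\to0$. The right side of \eqref{eq:new} is $o_P(1)$ by \eqref{eq:UI}. Since $\|U\|$ and $\|U'\|$ are $O_P(1)$, identity \eqref{eq:residual} becomes
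\begin{align*}
 (M'-\lambda)\psi=-t+o_P(1),\qquad t=U_S\tilde x.
\end{align*}
For fixed $\eta$ we have $\|G'(M'-\lambda)\|\le1$, so $\|G't\|\le1+o_P(1)$. As $t$ is a function of $\Theta$, \eqref{eq:iso} yields
\begin{align*}
 \|t\|^2\le\frac{\eta}{\im s(\lambda+i\eta)}+o_P(1).
\end{align*}
By \eqref{eq:dini}, $t=o_P(1)$. Hence $\|x_S\|^2=\la\psi,U_Sx_S\ra=o_P(1)$. This variable is bounded and has mean $f_N(L_N)$, which contradicts $a>0$.
\end{proof}

\begin{lemma}\label{lem:predict}
Suppose that $I(D;U)=o(N)$, and that $t\in\bK^N$ is a function of $D$ with $\|t\|=O_P(1)$. Then $\la t,\psi\ra=o_P(1)$.
\end{lemma}

\begin{proof}
Adjoin $\lambda$ to $D$, which adds at most $\log N$ to the information. Apply Lemma \ref{lem:coupling} with $S=\varnothing$ and $K=L\to\infty$ slowly. By \eqref{eq:UI}, \eqref{eq:flat} and \eqref{eq:residual}, we have $(M'-\lambda)\psi=o_P(1)$. Then \eqref{eq:test} and \eqref{eq:iso} give
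\[
 |\la t,\psi\ra|^2\le\eta\im s(\lambda+i\eta)\|t\|^2+o_P(1)
\]
for every fixed $\eta$. We conclude by \eqref{eq:dini}.
\end{proof}

\section{The overlap with a new sample}\label{sec:clt}

In this section, we upgrade \eqref{eq:UI} to a central limit theorem. The point is that a vector witnessing non-Gaussianity can be computed from a very noisy copy of $\psi$, so Lemma \ref{lem:predict} applies to it. A standard $\bK$-Gaussian variable is centered, has unit variance, and is rotation invariant if $\bK=\bC$.

\begin{proposition}\label{prop:clt}
Let $u\sim\pi$ be independent of $\psi$. The conditional law of $\sqrt N\la u,\psi\ra$ given $\psi$ converges weakly, in probability, to the standard $\bK$-Gaussian law.
\end{proposition}

\begin{proof}
Identify $\bK^N$ with $\bR^d$, with scalar product $a\cdot b=\re\la a,b\ra$, and put $X=\sqrt d\,u$. A real-linear map of $\bC^N$ is the sum of a linear and an antilinear map, neither of larger norm. Also $\|u\|^2\to1$ in $L^1$, since it has mean one and converges in probability. Thus condition (a) gives $\bE[XX^T]=I_d$ and
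\begin{align}\label{eq:Q}
 \sup_{\|B\|\le1}\bE\big|X^TBX-\Tr B\big|=o(d),
\end{align}
where $B$ ranges over $d\times d$ matrices. Fix $\theta\in\bR$. For $y\in\bR^d$ define
\begin{align*}
 \varphi(y)=\bE_X\big[e^{i\theta X\cdot y}\big],\qquad
 \Phi(y)=\bE_X\big[Xe^{i\theta X\cdot y}\big]-i\theta\varphi(y)\,y\in\bC^d.
\end{align*}
Isotropy gives $\|\bE[Xf]\|\le\|f\|_{L^2}$ for every scalar variable $f$. In particular $\|\nabla\varphi\|\le|\theta|$. The Jacobian of $\Phi$ is
\begin{align*}
 i\theta R-i\theta\,y(\nabla\varphi)^T,\qquad R=\bE_X\big[(XX^T-I)e^{i\theta X\cdot y}\big].
\end{align*}
We have $\|R\|\le2$. By \eqref{eq:Q}, uniformly in $y$,
\begin{align*}
 \|R\|_{HS}^2=\bE_X\big[e^{i\theta X\cdot y}(X^T\bar RX-\Tr\bar R)\big]=o(d).
\end{align*}

Let $Y=\psi+\sigma g$ with $\sigma$ fixed. By the Gaussian Poincar\'e inequality and the bound on the Jacobian, $\bE_g\|\Phi(Y)-\bE_g\Phi(Y)\|^2\to0$. To find the mean, we use
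\begin{align*}
 \bE_g\,e^{i\theta X\cdot Y}=e^{i\theta X\cdot\psi}e^{-\theta^2\sigma^2\|u\|^2/2},\qquad
 \bE_g[g\,\varphi(Y)]=\frac\sigma d\,\bE_g\nabla\varphi(Y)\to0.
\end{align*}
Since $\|u\|\to1$ in probability, we obtain
\begin{align}\label{eq:denoise}
 \bE\big\|e^{\theta^2\sigma^2/2}\Phi(Y)-\Phi(\psi)\big\|^2\to0.
\end{align}
This remains true if $\sigma\to\infty$ slowly enough. For such $\sigma$, the capacity bound for the Gaussian channel gives
\[
 I(Y;U)\le I(Y;\psi)\le\frac d2\log(1+\sigma^{-2})=o(N).
\]
Apply Lemma \ref{lem:predict} with $D=Y$ to the real and imaginary parts of $e^{\theta^2\sigma^2/2}\Phi(Y)$. They are $O_P(1)$ by \eqref{eq:denoise}, and we conclude that $\psi\cdot\Phi(\psi)=o_P(1)$.

Let $\chi(\theta)=\bE_Xe^{i\theta X\cdot\psi}$. Then $\psi\cdot\Phi(\psi)=-i(\chi'(\theta)+\theta\chi(\theta))$. This quantity is bounded by $1+|\theta|$, and it is $o_P(1)$ for each $\theta$. Integrating the derivative of $e^{\theta^2/2}\chi(\theta)$ gives $\chi(\theta)\to e^{-\theta^2/2}$ in $L^1$, which proves the real case. In the complex case, we apply this to $e^{i\vartheta}\psi$ for each $\vartheta\in\bR$ and use the Cram\'er--Wold theorem.
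\end{proof}

\section{Entropy calculation}\label{sec:entropy}

In this section, we prove Theorem \ref{Thm:general}. It is enough to work along a subsequence on which $\lambda$ converges in law. We write $\bE_\infty$ for the expectation under the limiting law.

Fix $\sigma\in(0,1)$ and $\eta>0$, and define
\begin{align*}
 b=\frac{\sigma^2\eta}{\im s(\lambda+i\eta)},\qquad
 \Sigma=b\big((M-\lambda)^2+\eta^2\big)^{-1},\qquad
 \phi=\sqrt{1-\sigma^2}\,\psi+\Sigma^{1/2}g.
\end{align*}
Then $\|\Sigma\|$ is bounded and $\tr\Sigma=\sigma^2+o_P(1)$. For every polynomial $f$,
\begin{align}\label{eq:nu}
 \la\phi,f(M)\phi\ra=\int f\,d\nu+o_P(1),\qquad
 \nu(dx)=(1-\sigma^2)\delta_\lambda(dx)+\frac{b\,\mu(dx)}{(x-\lambda)^2+\eta^2}.
\end{align}
Let $\ell$ and $v$ be the mean and variance of the probability measure $\nu$. They are positive continuous functions of $\lambda$. Since $\int(x-\lambda)^2d\nu\le b$,
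\begin{align}\label{eq:lv}
 v\le b,\qquad|\ell-\lambda|\le\sqrt b.
\end{align}

Put $y=U^*\phi$. On $\cE$, the variables $\sqrt N\la u_\alpha,\Sigma^{1/2}g\ra$ are conditionally Gaussian with bounded variance. Hence \eqref{eq:flat} holds for $y$ in place of $x$. On $\cE$ we also have $\|u_\alpha\|^2\le C_0$, and the average of $|\|u_\alpha\|^2-1|$ over $\alpha$ is $o_P(1)$. Therefore
\begin{align}\label{eq:diag}
 \sum_\alpha|y_\alpha|^2\|u_\alpha\|^2=\|y\|^2+o_P(1)=\ell+o_P(1).
\end{align}

The following lower bound is the main estimate.

\begin{proposition}\label{prop:info}
We have
\begin{align*}
 \liminf_{N\to\infty}\frac2d\,I(\phi;U)\ge\bE_\infty\Big[\ell-c-c\log\frac\ell c+\log\frac\ell v-1\Big].
\end{align*}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We reduce the problem to two scalar variables. For $t\in(0,1)$, let $\alpha$ be uniform in $[m]$ and let $\iota_1,\ldots,\iota_m$ be Bernoulli variables with mean $t$. They are independent of each other and of everything else. Let
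\begin{align*}
 Z_t=\big(\lambda,\phi,\alpha,(\iota_\beta,\iota_\beta u_\beta)_{\beta\ne\alpha}\big).
\end{align*}
Give the columns independent uniform times in $[0,1]$, and apply the chain rule in the resulting order. As the columns are independent,
\begin{align}\label{eq:chain}
 I(\phi;U)+\log N\ge I((\lambda,\phi);U)=m\int_0^1I(u_\alpha;Z_t)\,dt.
\end{align}
The vector
\begin{align}\label{eq:r}
 r=\sum_{\beta\ne\alpha}\iota_\beta y_\beta u_\beta-t\ell\phi
 =t(M-\ell)\phi+\sum_\beta(\iota_\beta-t)y_\beta u_\beta-\iota_\alpha y_\alpha u_\alpha
\end{align}
is a function of $Z_t$. Let $P_N$ be the law of
\begin{align*}
 (\lambda,\zeta,\omega)=\big(\lambda,\sqrt N\la u_\alpha,\phi\ra,\sqrt N\la u_\alpha,r\ra\big).
\end{align*}
Let $Q_N$ be the law of $(\lambda,\sqrt N\la u,\phi\ra,\sqrt N\la u,r\ra)$, where $u\sim\pi$ is independent of everything. By data processing, $I(u_\alpha;Z_t)\ge\KL(P_N\|Q_N)$.

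\medskip\noindent
\textbf{Step 2.} We show that $Q_N\to Q$ weakly. Under $Q$, given $\lambda$, the last two coordinates are independent centered $\bK$-Gaussians with variances $1$ and
\begin{align*}
 w=t^2v+t(1-t)\ell.
\end{align*}
By isotropy, vectors of norm $o_P(1)$ can be neglected in $\sqrt N\la u,\cdot\ra$. This removes the last term of \eqref{eq:r}. For $f(x)=1$ or $f(x)=x-\ell$, it also gives
\begin{align*}
 \sqrt N\la u,f(M)\phi\ra=\sqrt{1-\sigma^2}f(\lambda)\sqrt N\la u,\psi\ra+\sqrt N\la u,f(M)\Sigma^{1/2}g\ra+o_P(1).
\end{align*}
Given $(U,\psi,\lambda,u)$, the terms containing $g$ are $\bK$-Gaussian. By (a), their covariances are
\[
 u^*f_1(M)f_2(M)\Sigma u=\tr\big(f_1(M)f_2(M)\Sigma\big)+o_P(1).
\]
Together with Proposition \ref{prop:clt}, this shows that the two variables are asymptotically Gaussian given $\lambda$, with covariances $\int f_1f_2\,d\nu$. Thus they are asymptotically independent, with variances $1$ and $v$.

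It remains to treat $\sum_\beta(\iota_\beta-t)a_\beta$, where $a_\beta=\sqrt Ny_\beta\la u,u_\beta\ra$. We claim that
\begin{align}\label{eq:lind}
 \sum|a_\beta|^2=\ell+o_P(1),\qquad \max|a_\beta|=o_P(1),\qquad
 \sum a_\beta^2=o_P(1)\ \text{ if }\bK=\bC.
\end{align}
By \eqref{eq:flat} for $y$, the indices with $N|y_\beta|^2>L$ contribute arbitrarily little to $\bE[\one_\cE\sum|a_\beta|^2]$ when $L$ is large. We may therefore restrict to the other indices, with $L$ fixed, and let $L\to\infty$ at the end. On $\cE$, the restricted sums $\sum N|y_\beta|^2u_\beta u_\beta^*$ and $\sum Ny_\beta^2u_\beta u_\beta^T$ have norm at most $LC_0$. The first and third claims now follow from (a) and \eqref{eq:diag}.

For the second claim, apply (a) to $B=\sum\pm u_\beta u_\beta^*$, with independent random signs. We have $\|B\|\le\|M\|$ and $\tr B=o_P(1)$, so $\sum\pm|\la u,u_\beta\ra|^2=o_P(1)$. With probability at least $1/2$, a sum with random signs is at least as large in modulus as its largest term. Hence $\max|\la u,u_\beta\ra|=o_P(1)$, and \eqref{eq:lind} is proved.

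Lindeberg's theorem, applied conditionally on everything except the $\iota_\beta$, now shows that $\sum_\beta(\iota_\beta-t)a_\beta$ is asymptotically an independent $\bK$-Gaussian with variance $t(1-t)\ell$. This identifies $Q$.

\medskip\noindent
\textbf{Step 3.} We compute two moments under $P_N$. Averaging over $\alpha$ and the $\iota_\beta$, and using \eqref{eq:nu} and \eqref{eq:diag}, we find
\begin{align*}
 \bE_{\alpha,\iota}|\zeta|^2&=\frac Nm\la\phi,M\phi\ra=\frac\ell c+o_P(1),\\
 \bE_{\alpha,\iota}[\bar\zeta\omega]&=\frac{tN}m\Big(\|M\phi\|^2-\sum_\beta|y_\beta|^2\|u_\beta\|^2-\ell\la\phi,M\phi\ra\Big)
 =\frac{t(v-\ell)}c+o_P(1).
\end{align*}
The variables $\one_\cE|\zeta|^2$ are uniformly integrable, by \eqref{eq:flat} for $y$. The vector $r+\iota_\alpha y_\alpha u_\alpha$ does not depend on $\alpha$, and its norm is at most $C\|\phi\|$ on $\cE$. Hence $\bE[\one_\cE|\omega|^2]\le C$, so $\one_\cE\bar\zeta\omega$ is uniformly integrable as well. Thus $P_N$ is tight. Testing against continuous functions of $\lambda$ shows that each limit point $P$ satisfies
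\begin{align*}
 \bE_P\big[|\zeta|^2\mid\lambda\big]=a,\qquad\bE_P[\bar\zeta\omega\mid\lambda]=\kappa a,
 \qquad\text{where }a=\frac\ell c,\quad\kappa=\frac{t(v-\ell)}\ell.
\end{align*}

\medskip\noindent
\textbf{Step 4.} We bound the relative entropy. Let $\tilde Q$ be obtained from $Q$ by giving $\zeta$ the variance $a$ and giving $\omega$ the conditional mean $\kappa\zeta$. Then
\begin{align*}
 \log\frac{d\tilde Q}{dQ}=\frac d{2N}\Big(-\log a+(1-a^{-1})|\zeta|^2+\frac{2\kappa\re(\bar\zeta\omega)-\kappa^2|\zeta|^2}w\Big).
\end{align*}
Relative entropy is jointly lower semicontinuous, and $\KL(P\|Q)\ge\bE_P\log(d\tilde Q/dQ)$. Therefore
\begin{align*}
 \liminf_{N\to\infty}\frac{2N}d\KL(P_N\|Q_N)\ge\bE_\infty\Big[a-1-\log a+\frac{\kappa^2a}w\Big].
\end{align*}
Finally,
\begin{align*}
 c\int_0^1\frac{\kappa^2a}w\,dt=\int_0^1\frac{t(\ell-v)^2}{\ell(\ell-t(\ell-v))}\,dt=\log\frac\ell v-1+\frac v\ell.
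\end{align*}
The proposition follows from \eqref{eq:chain} and Fatou's lemma, after dropping $v/\ell$.
\end{proof}

The matching upper bound involves the logarithmic potential
\[
 V(z)=2\int\log|x-z|\,\mu(dx).
\]
We recall its value on $I_c$.

\begin{lemma}\label{lem:potential}
Let $V_0(x)=x-c-1+c\log c-(c-1)\log x$, where the last term is absent if $c=1$. Then $V(\lambda+i\eta)\to V_0(\lambda)$ as $\eta\downarrow0$, uniformly for $\lambda\in I_c$.
\end{lemma}

\begin{proof}
By \eqref{eq:MP}, the function $-\log s+c\log(1+s)-zs-1$ has derivative $-s$ in $z$. Its real part is $\log|z|+o(1)$ at infinity, so its real part equals $V/2$. Equation \eqref{eq:MP} can be written as
\begin{align}\label{eq:quadratic}
 (1+zs)(1+s)-cs=0.
\end{align}
For $z=\lambda$ in the interior of $I_c$, the two roots are complex conjugates. Hence $|s|^2=1/\lambda$, $|1+s|^2=c/\lambda$ and $2\lambda\re s=c-1-\lambda$, which gives $V(\lambda)=V_0(\lambda)$. The density of $\mu$ on $I_c$ is in $L^{3/2}$, so $V$ is continuous on $I_c$. The convergence is monotone, and it is uniform by Dini's theorem.
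\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:general}]
Assume \eqref{eq:UI}. Let $\gamma$ be the law of $g$, and let $\mathcal L(\cdot)$ denote a law. Given $(U,\psi,\lambda)$, the vector $\phi$ is Gaussian. By convexity of relative entropy,
\begin{align*}
 \KL(\mathcal L(\phi)\|\gamma)+I(\phi;U)
 &=\bE\,\KL(\mathcal L(\phi\mid U)\|\gamma)\le\bE\,\KL(\mathcal L(\phi\mid U,\psi,\lambda)\|\gamma)\\
 &=\frac d2\,\bE\big[\tr\Sigma-\sigma^2-\tr\log\Sigma\big].
\end{align*}
The last expectation tends to $\bE_\infty[V(\lambda+i\eta)-\log b]$. Here we use the convergence of the ESD, and the identity $\bE\tr M=m/N$ to control large eigenvalues. Subtracting the bound in Proposition \ref{prop:info} and using $v\le b$, we obtain
\begin{align*}
 \limsup_{N\to\infty}\frac2d\KL(\mathcal L(\phi)\|\gamma)\le\bE_\infty\big[V(\lambda+i\eta)-V_0(\ell)\big].
\end{align*}
The right side tends to zero as $\eta\downarrow0$, by \eqref{eq:dini}, \eqref{eq:lv} and Lemma \ref{lem:potential}.

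In our normalization, Talagrand's inequality \cite{Talagrand} states that
\[
 W_2(\phi,g)^2\le\frac2d\KL(\mathcal L(\phi)\|\gamma).
\]
Moreover $W_2(g,h)\to0$ and $\limsup W_2(\psi,\phi)\le2\sigma$. Letting $\eta\downarrow0$ and then $\sigma\downarrow0$ gives $W_2(\psi,h)\to0$.

Conversely, suppose that $\bE\|\psi-h\|^2\to0$, and let $u\sim\pi$ be independent. By isotropy, $\sqrt N\la u,\psi-h\ra\to0$ in $L^2$. The variable $N|\la u,h\ra|^2$ has the law of $\|u\|^2N|h_1|^2$, which is uniformly integrable. Hence \eqref{eq:UI} holds.
\end{proof}

\section{A fixed number of factors}\label{sec:fixed}

In this section, we prove Theorem \ref{Thm:fixed}. We first record some facts that hold under Assumption \ref{A:iid} and under Assumption \ref{A:sphere}.

For $p\ge2$ and deterministic $a\in\bC^N$,
\begin{align}\label{eq:linear}
 \|\la a,u\ra\|_{L^p}\le C_p^k\|a\|/\sqrt N.
\end{align}
For $k=1$, this follows from the Marcinkiewicz--Zygmund inequality, or from the moments of the beta law in the spherical case. For the induction step, write $u=\y\otimes w$ and $a=\sum_ie_i\otimes a_i$. Conditioning on $w$ and using Minkowski's inequality gives $\|\la a,u\ra\|_{L^p}^2\le C_p^2n^{-1}\sum_i\|\la a_i,w\ra\|_{L^p}^2$.

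Let $G=(M-z)^{-1}$ with $z=E+i\eta$, and write $B_{ab}=a^*Bb$. The superscript $(\alpha)$ means that the column $u_\alpha$ is removed. With $\theta_\alpha=(1+G^{(\alpha)}_{u_\alpha u_\alpha})^{-1}$, we have the standard identities
\begin{align}\label{eq:SM}
 G=G^{(\alpha)}-\theta_\alpha G^{(\alpha)}u_\alpha u_\alpha^*G^{(\alpha)},\qquad
 Gu_\alpha=\theta_\alpha G^{(\alpha)}u_\alpha,\qquad \theta_\alpha=1-G_{u_\alpha u_\alpha}.
\end{align}
We also have $\|Ga\|^2=\im G_{aa}/\eta$ and $|\theta_\alpha|\le|z|/\eta$.

We use two published results.
\begin{itemize}
\item If the columns are i.i.d., $\bE[uu^*]=I/N$, and $\bE|u^*Bu-\tr B|^2\to0$ whenever $\|B\|\le1$, then the ESD tends to $\mu$ (Bai and Zhou \cite{BZ}).
\item Let $X_1,\ldots,X_{m'}$ be i.i.d.\ centered vectors in $\bR^d$ with identity covariance. Suppose that $\sup_{\|a\|=1}\bE|X_1\cdot a|^4\le C$ and $2d\le m'\le Cd$. Then $\|\sum X_iX_i^T\|\le C'(d+\max\|X_i\|^2)$ with probability at least $1-1/d$, where $C'$ depends only on $C$ (a special case of the main theorem of Tikhomirov \cite{Tikhomirov}).
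\end{itemize}

\begin{proof}[Proof of Theorem \ref{Thm:fixed}]
By \eqref{eq:linear}, $\eps_K(\psi)\le C/K$ for every unit vector. It remains to check Assumption \ref{A:general}.

For one factor, $\mathrm{Var}(\y^*B\y)\le C\|B\|^2/n$. The Efron--Stein inequality over the $k$ factors gives $\mathrm{Var}(u^*Bu)\le C_k\|B\|^2/n$. The same bound holds for $u^TBu$, which is centered in the complex case. This proves (a), and it also gives $\tr G\to s$.

All moments of $\xi_1$ are finite and $m$ is polynomial in $n$. Hence $\max\|u_\alpha\|\le2$ with probability tending to one. Condition (b) follows from Tikhomirov's bound for $\sqrt d\,u_\alpha\in\bR^d$, after adding columns if necessary. In the complex case we use $|\la u,a\ra|^2=(u\cdot a)^2+(u\cdot ia)^2$.

For (c), fix $z$. By \eqref{eq:linear} and \eqref{eq:SM}, $\|G_{aa}-G_{aa}^{(\alpha)}\|_{L^2}=O(1/N)$. The Efron--Stein inequality gives $\mathrm{Var}(G_{aa})=O(1/N)$. Next,
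\begin{align*}
 1+zG_{aa}=\sum_\alpha\theta_\alpha G^{(\alpha)}_{au_\alpha}\la u_\alpha,a\ra .
\end{align*}
By (a), $\theta_\alpha\to(1+s)^{-1}$ in $L^2$, and the factor multiplying $\theta_\alpha$ is $O(1/N)$ in $L^2$. Hence $1+z\bE G_{aa}=c(1+s)^{-1}\bE G_{aa}+o(1)$. By \eqref{eq:MP}, $\bE G_{aa}\to s$.
\end{proof}

\section{An arbitrary number of factors}\label{sec:large}

In this section, we prove Theorem \ref{Thm:large}, and Assumptions \ref{A:ratio} and \ref{A:sphere} are in force. Since $n\to\infty$, we have $C^k=N^{o(1)}$ for every constant $C$, whatever the growth of $k$.

For $A\subset[k]$, let $\rho_A=\Tr_{A^c}(\psi\psi^*)$ be the reduced density matrix of a unit vector $\psi$. We have $\bE(\y\y^*)^{\otimes2}=(I+F)/(n(n+1))$, where $F$ is the flip. Expanding the $k$th tensor power gives
\begin{align}\label{eq:Gamma}
 \Gamma(\psi):=N^2\int|\la w,\psi\ra|^4\pi(dw)=\Big(\frac n{n+1}\Big)^k\sum_{A\subset[k]}\Tr\rho_A^2.
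\end{align}
Note that $\eps_K(\psi)\le\Gamma(\psi)/K\le2^k/K$. The main task is to show that $\Gamma(\psi_j)\le2+o_P(1)$.

The $n^2$ Weyl matrices are the products of powers of the cyclic shift and of $\mathrm{diag}(e^{2\pi ij/n})_j$. Let $\cW$ be the set of their $k$-fold tensor products. Its elements are unitary, commute up to phases, and form an orthonormal basis for the inner product $\tr(B^*B')$. Let $|P|$ be the number of non-identity factors of $P\in\cW$. The formula for $\bE(\y\y^*)^{\otimes2}$ gives
\begin{align}\label{eq:weyl}
 \bE\big[P_{uu}\overline{P'_{uu}}\big]=\one_{\{P=P'\}}(n+1)^{-|P|},\qquad P,P'\in\cW.
\end{align}
Thus $\mathrm{Var}(u^*Bu)\le\|B\|^2/(n+1)$. The same formula gives $\bE|u^TBu|^2\le(2/(n+1))^k\|B\|^2$. Hence (a) holds, and the ESD tends to $\mu$.

The law of $M$ is invariant under conjugation by $\cW$, so $\bE G$ is a scalar matrix. For fixed $z$, the Efron--Stein bound of Section \ref{sec:fixed} gives $\mathrm{Var}(G_{aa})\le N^{-1+o(1)}$. This proves (c). Conditions (b) and \eqref{eq:UI} remain.

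\subsection{Resolvent estimates}

We use the standard bootstrap in $\eta$; see \cite{BGK}. For deterministic $Y>0$, we write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|_{L^p}\le N^\eps Y$ for all fixed $p,\eps>0$ and all large $n$. The bounds are uniform in $z$, in the indices, and in deterministic unit vectors $a,b$. They therefore extend to unit vectors independent of the resolvent. They are proved at the same time for $M$ with any bounded number of columns removed. In this subsection, $c$ stands for $m/N$, and $s,\lambda_\pm$ are defined accordingly. We fix a compact interval $J$ in the interior of the limiting interval $I_c$.

\begin{lemma}\label{lem:local}
For $E\in J\cup[\lambda_++2,(\log N)^2]$ and $N^{-0.45}\le\eta\le1$,
\begin{align*}
 G_{ab}-s\la a,b\ra\prec\Lambda:=\frac{\im s}{\sqrt N\eta},\qquad\theta_\alpha\prec1.
\end{align*}
\end{lemma}

\begin{proof}
Let $\tilde s=1/(zs)$ be the second root of \eqref{eq:quadratic}. On this domain, $|z|$, $|1+s|$ and $|s-\tilde s|=|(z-\lambda_-)(z-\lambda_+)|^{1/2}/|z|$ are bounded below. Suppose that, for some $1\le R\le N^{0.01}$,
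\begin{align}\label{eq:apriori}
 \theta_\alpha\prec R,\qquad\im G_{aa}\prec R\im s.
\end{align}
By \eqref{eq:linear} and \eqref{eq:SM}, $G_{ab}-G^{(\alpha)}_{ab}\prec R^2\im s/(N\eta)$. Put $\hat s=\bE\tr G$, so that $\bE G=\hat sI$. Burkholder's inequality gives $G_{ab}-\hat s\la a,b\ra\prec R^2\Lambda$. The same bound holds for $G^{(\alpha)}$, so $\theta_\alpha(1+\hat s)=1+O_\prec(R^3\Lambda)$. Now multiply the identity
\begin{align}\label{eq:trace}
 1+z\tr G=c-\frac1N\sum_\alpha\theta_\alpha
\end{align}
by $1+\hat s$ and take expectations. This gives
\begin{align*}
 z(\hat s-s)(\hat s-\tilde s)\prec R^3\Lambda\le N^{-0.02}\im s.
\end{align*}
Thus $\hat s$ is close to one of the two roots. If that root is $s$, then $G_{ab}-s\la a,b\ra\prec R^3\Lambda$. This implies \eqref{eq:apriori} with $R=1$, and repeating the argument gives the lemma at $z$. Here the deterministic bound on $\theta_\alpha$ handles events of probability smaller than every power of $N$.

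At $\eta=1$, both $\im s$ and $-\im\tilde s$ are at least $(\log N)^{-C}$. Hence \eqref{eq:apriori} is trivial there, and the root is $s$ because $\im\hat s>0$. To decrease $\eta$, note that $\eta\im G_{aa}$ increases with $\eta$ and that $|\partial_\eta G_{aa}|\le\im G_{aa}/\eta$. For every vector $a$ and $L\ge1$, it follows that
\begin{align}\label{eq:mono}
 |G_{aa}(E+i\eta)-G_{aa}(E+iL\eta)|\le L\im G_{aa}(E+iL\eta).
\end{align}
We apply this to deterministic $a$ and to $a=u_\alpha$, and we use $\im s(E+iL\eta)\le L\im s(E+i\eta)$. Then the lemma at $L\eta$ implies \eqref{eq:apriori} at $\eta$ with $R=L^2$. The root cannot change, since $\hat s$ is deterministic and continuous in $\eta$. Ninety steps with $L\le N^{0.005}$ cover the domain.
\end{proof}

\begin{lemma}\label{lem:norm}
$\bP(\|M\|\le\lambda_++2)\to1$. In particular, condition (b) holds.
\end{lemma}

\begin{proof}
The matrix Chernoff inequality \cite{Tropp} gives $\bP(\|M\|\ge x)\le N(ec/x)^x$ for $x\ge c$. It therefore suffices to exclude eigenvalues in $[\lambda_++2,(\log N)^2]$.

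For $E$ in this interval, $\im s\le\eta$. Take $\eta=N^{-0.55}$. Lemma \ref{lem:local} at $N^{-0.45}$ and \eqref{eq:mono} give $G_{aa}-s\prec N^{-0.35}$. Hence $\theta_\alpha\prec1$, and \eqref{eq:SM} gives
\[
 \tr G-\tr G^{(\alpha)}\prec\frac{N^{-0.35}}{N\eta}=N^{-0.8}.
\]
Put $\Delta=\tr G-s$ and $X_\alpha=G^{(\alpha)}_{u_\alpha u_\alpha}-\tr G^{(\alpha)}\prec N^{-0.35}$. Expanding $\theta_\alpha$ to first order in \eqref{eq:trace} yields
\begin{align*}
 \big(z(1+s)^2-c\big)\Delta=\frac1N\sum_\alpha X_\alpha+O_\prec(N^{-0.7}).
\end{align*}
The coefficient equals $z(1+s)(s-\tilde s)$, so its modulus is bounded below. Multiply by $\Delta^{p-1}\bar\Delta^p$ and take expectations. The variable $X_\alpha$ has mean zero given the other columns. Its term would therefore vanish if $\Delta$ were replaced by $\tr G^{(\alpha)}-s$. By H\"older's inequality,
\begin{align*}
 \|\Delta\|_{L^{2p}}^{2p}\le N^{o(1)}\Big(N^{-0.7}\|\Delta\|_{L^{2p}}^{2p-1}+N^{-1.15}\big(\|\Delta\|_{L^{2p}}+N^{-0.8}\big)^{2p-2}\Big).
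\end{align*}
Thus $\Delta\prec N^{-0.575}$ and $\im\tr G\prec N^{-0.55}$. An eigenvalue within $\eta$ of $E$ would force $\im\tr G\ge N^{-0.45}/2$. A union bound over a grid of mesh $\eta$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:ETH}
Uniformly for $P\in\cW\setminus\{I\}$,
\begin{align*}
 \frac1N\,\bE\sum_{j:\lambda_j\in J}|\la\psi_j,P\psi_j\ra|^2\le N^{-1/3+o(1)}.
\end{align*}
\end{lemma}

\begin{proof}
Let $E\in J$, $\eta=N^{-1/3}$ and $z_1,z_2\in\{E\pm i\eta\}$. Subscripts $1,2$ indicate the spectral parameter. Put $B=PG_2P^*G_1$. Its mean commutes with $\cW$, so $\bE B=\kappa I$. Likewise $\bE B^{(\alpha)}=\kappa'I$. We show that $\kappa\prec1$.

By \eqref{eq:linear}, \eqref{eq:SM}, Lemma \ref{lem:local} and $\|G_i\|\le1/\eta$, we have $B_{ab}-B^{(\alpha)}_{ab}\prec1/(N\eta^2)$. Hence $\kappa-\kappa'\prec N^{-1/3}$, and Burkholder's inequality gives
\begin{align*}
 \tilde B_{ab}\prec N^{-1/2}\eta^{-2}=N^{1/6},\qquad\text{where }\tilde B=B^{(\alpha)}-\kappa'I.
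\end{align*}
Computing $\tr(BM)$ in two ways, and writing $u=u_\alpha$, we find
\begin{align*}
 \tr G_2+z_1\tr B=\frac1N\sum_\alpha\theta_{\alpha,1}\Big[B^{(\alpha)}_{uu}-\theta_{\alpha,2}(PG_2^{(\alpha)})_{uu}(P^*B^{(\alpha)})_{uu}\Big].
\end{align*}
By Lemma \ref{lem:local}, up to errors $O_\prec(N^{-1/6})$, we may replace $\theta_{\alpha,i}$ by $(1+s_i)^{-1}$ and $(PG_2^{(\alpha)})_{uu}$ by $s_2P_{uu}$.

Insert $B^{(\alpha)}=\kappa'I+\tilde B$ and take expectations. The matrix $\tilde B$ is centered and independent of $u$. It therefore contributes only through the errors, which gives $O_\prec(1)$. By \eqref{eq:weyl}, $\bE|P_{uu}|^2=o(1)$. Thus
\begin{align*}
 z_1\kappa=\Big(\frac c{1+s_1}+o(1)\Big)\kappa+O_\prec(1).
\end{align*}
Since $z_1-c/(1+s_1)=-1/s_1$, we obtain $\kappa\prec1$.

Combining the four choices of $(z_1,z_2)$ and using the spectral decomposition,
\begin{align*}
 \bE\sum_{j:|\lambda_j-E|\le\eta}|\la\psi_j,P\psi_j\ra|^2\le4\eta^2\,\bE\Tr\big(P(\im G)P^*(\im G)\big)\le\eta^2N^{1+o(1)}.
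\end{align*}
Summing over $O(1/\eta)$ values of $E$ proves the lemma.
\end{proof}

\subsection{Purities}

Lemma \ref{lem:ETH} will control the terms of \eqref{eq:Gamma} in which $A$ or $A^c$ is small. For the other terms we use Lemma \ref{lem:coupling} quantitatively. From now on $\psi=\psi_j$ and $\lambda=\lambda_j$, with the random index $j$ of Theorem \ref{Thm:large}. Call $A$ \emph{intermediate} if $N^{0.3}<n^{|A|}<N^{0.7}$.

\begin{lemma}\label{lem:middle}
On the event $\{\lambda\in J\}$, the maximum of $\|\rho_A\|$ over intermediate sets $A$ is $O_P(N^{-0.002})$.
\end{lemma}

\begin{proof}
We first bound the large coordinates of $x=U^*\psi$. Take $\eta=N^{-0.45}$ and $E\in J$. Lemma \ref{lem:local} and \eqref{eq:linear} give $G_{u_\alpha u_\alpha}\prec1$ and, for $\alpha\ne\beta$,
\begin{align*}
 G_{u_\beta u_\alpha}=\theta_\alpha G^{(\alpha)}_{u_\beta u_\alpha}\prec(N\eta)^{-1/2}=N^{-0.275}.
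\end{align*}
Up to a factor $N^\eps$, these bounds hold with high probability for all $\alpha,\beta$ and all $E$ in a grid of mesh $\eta$. If $|\lambda-E|\le\eta$, then $\psi\psi^*\le2\eta\im G$. Hence every set $S\subset[m]$ satisfies
\[
 \|x_S\|^2\le2\eta\|U_S^*GU_S\|\le N^{\eps}\big(N^{-0.45}+|S|N^{-0.725}\big).
\]
Let $L=N^{0.28}$. Since $\|x\|^2=\lambda$, at most $CN^{0.72}$ indices have $N|x_\alpha|^2>L$. On $\{\lambda\in J\}$ we therefore have
\begin{align}\label{eq:heavy}
 \sum_\alpha|x_\alpha|^2\one_{\{N|x_\alpha|^2>L\}}=O_P(N^{-0.004}).
\end{align}

Let $A$ attain the maximum in the lemma. Then $\|\rho_A\|=|\la a\otimes b,\psi\ra|^2$ for unit vectors $a,b$ on the two sides of the bipartition. Replace $a$ and $b$ by points of $1/N$-nets of the two spheres, and let $t$ be their tensor product. Round $\lambda$ to a point $\tilde\lambda$ of a grid of mesh $1/N$ in $J$. Both sides have dimension at most $N^{0.7}$, so $D=(t,\tilde\lambda)$ takes at most $e^H$ values with $H=N^{0.7+o(1)}$.

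Apply Lemma \ref{lem:coupling} with $S=\varnothing$, $L=N^{0.28}$ and $K=N^{0.05}$. We have
\[
 \sqrt{LH/N}=N^{-0.01+o(1)},\qquad K\sqrt{H/N}+\eps_K(\psi)\le N^{-0.05+o(1)}.
\]
By \eqref{eq:heavy}, \eqref{eq:residual} and Lemma \ref{lem:norm}, it follows that $\|(M'-\tilde\lambda)\psi\|=O_P(N^{-0.002})$ on $\{\lambda\in J\}$. Now use \eqref{eq:test} at $\tilde\lambda$ with $\eta=N^{-0.002}$. Since $M'$ is independent of $D$, Lemma \ref{lem:local} gives $\im\la t,G't\ra=O_P(1)$. Hence $|\la t,\psi\ra|^2=O_P(N^{-0.002})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:large}]
Assumption \ref{A:general} has been verified. Since the ESD tends to $\mu$, we can make $\limsup\bP(\lambda\notin J)$ arbitrarily small by enlarging $J$. In particular, $\psi$ is an approximate eigenvector, and we may work on $\{\lambda\in J\}$.

We have $\Tr\rho_A^2\le\|\rho_A\|$. By Lemma \ref{lem:middle}, the intermediate sets contribute $O_P(2^kN^{-0.002})=o_P(1)$ to \eqref{eq:Gamma}. Since $\Tr\rho_A^2=\Tr\rho_{A^c}^2$, the other sets contribute twice the sum over $n^{|A|}\le N^{0.3}$. For such $A$, expansion in $\cW$ gives
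\begin{align*}
 \Tr\rho_A^2=n^{-|A|}+n^{-|A|}\sum_P|\la\psi,P\psi\ra|^2,
\end{align*}
where $P$ runs over the $n^{2|A|}-1$ non-identity elements of $\cW$ supported on $A$. By Lemma \ref{lem:ETH}, the second terms have total expectation at most $2^kN^{0.3-1/3+o(1)}=o(1)$ on $\{\lambda\in J\}$. The first terms add up to at most $(1+1/n)^k$, which cancels the prefactor in \eqref{eq:Gamma}.

Therefore $\Gamma(\psi)\le2+o_P(1)$. As $\eps_K(\psi)\le\min(1,\Gamma(\psi)/K)$, condition \eqref{eq:UI} holds, and Theorem \ref{Thm:general} applies.
\end{proof}

\section{Applications to the eigenvectors}\label{sec:app}

In this section, we transfer properties of Haar vectors to many eigenvectors at once. Let $\Delta$ be a nonnegative function on the unit sphere, depending on $n$. We say that $\Delta$ \emph{vanishes on eigenvectors} if the following holds.
\begin{enumerate}[(1)]
\item In the setting of Theorem \ref{Thm:fixed}: for every sequence $\delta_n\to0$,
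\begin{align*}
 \sup\Big\{\Delta(\psi):\|\psi\|=1,\ \min_{\lambda\in I_c}\|(M-\lambda)\psi\|\le\delta_n\Big\}=o_P(1).
\end{align*}
\item In the setting of Theorem \ref{Thm:large}: the average of $\Delta(\psi_j)$ over $j\le\min(m,N)$ is $o_P(1)$.
\end{enumerate}

\begin{corollary}\label{cor:lip}
Let $\mathcal F$ be a deterministic family of $e^{o(N)}$ real $1$-Lipschitz functions on the unit sphere. Then $\Delta(\psi)=\max_{F\in\mathcal F}|F(\psi)-\bE F(h)|$ vanishes on eigenvectors.
\end{corollary}

\begin{proof}
The function $\Delta$ is $1$-Lipschitz and at most $2$. L\'evy's concentration inequality and a union bound give $\bE\Delta(h)\to0$. Hence $\bE\Delta(\psi)\to0$ for every asymptotically Haar $\psi$, which proves (2). The set in (1) is compact, and it is non-empty with probability tending to one. A measurable maximizer is an approximate eigenvector, so Theorem \ref{Thm:fixed} applies to it.
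\end{proof}

For example, $\max_B|\la\psi,B\psi\ra-\tr B|$ vanishes on eigenvectors when $B$ ranges over $e^{o(N)}$ deterministic matrices of norm at most one. This is eigenstate thermalization, without a rate, for all these observables together. Likewise, in any deterministic orthonormal basis, the $W_2$ distance between the empirical law of the coordinates of $\sqrt N\psi$ and the standard $\bK$-Gaussian law vanishes on eigenvectors.

We end with entanglement, which for Haar states was studied in \cite{Page,HLW}. Let $k\ge2$ and $1\le|A|\le k/2$. Put $d_A=n^{|A|}$, let $p_1,\ldots,p_{d_A}$ be the eigenvalues of $\rho_A$, and define
\begin{align*}
 \nu_A(\psi)=\frac1{d_A}\sum_i\delta_{\sqrt{d_Ap_i}},\qquad S_A(\psi)=-\sum_ip_i\log p_i.
\end{align*}
If $|A|=k/2$, let $\nu_A^0$ be the quarter-circle law, with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. If $|A|<k/2$, let $\nu_A^0=\delta_1$.

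\begin{corollary}\label{cor:page}
Let $k\ge2$. The functions
\begin{align*}
 \max_{1\le|A|\le k/2}W_2\big(\nu_A(\psi),\nu_A^0\big)\qquad\text{and}\qquad
 \max_{1\le|A|\le k/2}\Big(1-\frac{S_A(\psi)}{|A|\log n}\Big)
\end{align*}
vanish on eigenvectors.
\end{corollary}

\begin{proof}
The numbers $\sqrt{p_i}$ are the singular values of $\psi$, viewed as a $d_A\times(N/d_A)$ matrix. By Mirsky's inequality, $F_A(\psi)=W_2(\nu_A(\psi),\nu_A^0)$ is $1$-Lipschitz.

If $|A|=k/2$, then $\bE F_A(h)\to0$ by the Mar\v{c}enko--Pastur theorem, since both measures have second moment one. If $|A|<k/2$, then $F_A(h)^2\le d_A\Tr\rho_A^2-1$, whose mean is $O(d_A^2/N)=O(1/n)$. There are at most $2^k\le N$ sets $A$, so the first claim follows from Corollary \ref{cor:lip}.

For the second claim, $\nu_A^0$ is supported on $[0,2]$, and $x\le3(x-2)$ for $x\ge3$. The $p_i$ exceeding $9/d_A$ therefore have total mass at most $9F_A(\psi)^2$. For $n\ge9$, this gives
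\[
 \big(1-9F_A(\psi)^2\big)\log(d_A/9)\le S_A(\psi)\le\log d_A.
\]
Since $d_A\ge n\to\infty$, the second claim follows from the first.
\end{proof}

\begin{remark}
Corollary \ref{cor:page} gives the Page curve to leading order. A perturbation of norm $o(1)$ can change $S_A$ by an unbounded amount, so our coupling does not determine the constant term in Page's formula.
\end{remark}

\end{document}
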